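\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pb}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dd}{{\rm d}}
\newcommand{\Os}{O_*}

\begin{document}

\title{Occupation times for the M/G/$n$ queue:\\ service-level fluctuations, uniformly in the number of servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the service level that a stationary first-come-first-served M/G/$n$ queue realizes over a period of length $t$, i.e., the fraction of time the virtual waiting time is at most a target $\tau$. The service times have mean one, finite moments of all orders, and a distribution with an absolutely continuous component. The load $\rho$ is at least $1/2$, the spare capacity $n(1-\rho)$ lies between $2$ and a constant multiple of $\sqrt n$, the target is bounded, and the expected service level stays away from $0$ and $1$. Uniformly over this range we prove that the variance of the realized service level has exact order $1/(1+n(1-\rho)^2t)$, and we establish a normal approximation whose error bound depends on $n$, $\rho$ and $t$ only through $n(1-\rho)^2t$. When $n(1-\rho)^2\to0$ we find the leading term of the asymptotic variance in closed form. In particular, for a fixed positive target and fixed spare capacity, the period needed to measure the service level grows linearly in $n$. Over shorter periods the realized level is asymptotically either $0$ or $1$.
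\end{abstract}

\section{Introduction}

Staffing rules for service systems are usually derived from the {\it stationary} waiting-time distribution, whereas contracts are settled on what is observed during a {\it finite} period. Let $V(u)$ be the waiting time that a customer arriving at time $u$ would experience, and let $\tau\geq0$ be the agreed target. The {\it occupation time}
\begin{equation}
\alpha(t):=\int_0^t 1_{\{V(u)\leq\tau\}}\,\dd u
\end{equation}
determines the realized service level $\alpha(t)/t$. Its mean in stationarity is $p:=\Pb(V(0)\leq\tau)$. An operator needs to know how far $\alpha(t)/t$ may be from $p$, from which $t$ onwards the deviation is approximately normal, and how the answers depend on the size of the system and on the service-time distribution.

With call centers in mind, Starreveld, Bekker and Mandjes \cite{SBM} computed the double transform of the occupation time for a finite buffer fluid queue and for the finite buffer M/G/1 queue with phase-type jumps. Their paper \cite{SBM2} contains a central limit theorem in a related framework. Both papers use that the process regenerates at every downcrossing of $\tau$. A call center, however, has many servers, and its service times are closer to lognormal than to exponential \cite{Brown}, so that this property is lost. The system still regenerates when it is empty, but it is empty only for a fraction of time that is exponentially small in the offered load. These regeneration points therefore say little about periods of practical length.

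Two lines of research are relevant. The first concerns the service level itself. Finite-period contracts and approximations for the realized level are studied in \cite{Baron,Steckley}, and \cite{Roubos} develops simulation-based approximations for the M/M/$n$ queue. Asymptotic variances of birth-death processes and diffusions are explicit \cite{Whitt92}, and Brownian approximations have long been used to estimate them in other queues \cite{Whitt89}. The second line concerns many-server queues, in particular in the Halfin--Whitt regime \cite{HW}, where the spare capacity is of order $\sqrt n$, and in the nondegenerate slowdown regime \cite{Atar}, where it is of order one. For general service times there are limit theorems on bounded time intervals \cite{Reed}, and bounds and limit theorems for the stationary distribution \cite{AR,GG1,Hong,LG}. Rates of convergence to stationarity that are uniform in $n$ are given in \cite{GG2,NVM} for exponential service times. We are not aware of earlier results on the variance or the distribution of $\alpha(t)$ that are uniform in $n$ for a general class of service times.

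In this paper we obtain such results for the M/G/$n$ queue. The service times have mean one, all moments finite, and a distribution with an absolutely continuous component. This covers phase-type and lognormal distributions. The spare capacity ranges from $2$ to a multiple of $\sqrt n$, with $\rho\geq1/2$, $\tau$ bounded, and $p$ bounded away from $0$ and $1$. We show that a period of length $t$ is worth about $n(1-\rho)^2t$ independent observations. This number determines the order of the variance, from above and from below, and it controls the error of the normal approximation. For $n(1-\rho)^2\to0$ we also identify the constant in the variance. It follows that a large system which meets a fixed positive target with a fixed number of spare servers has a {\it less} predictable service level than a smaller one: the asymptotic variance grows linearly in $n$.

The main step is to show that the event $\{V(t)\leq\tau\}$ forgets the past after a time of order $1/(n(1-\rho)^2)$. In the Halfin--Whitt regime we cannot wait until two copies of the system coincide. Indeed, if the service times are unbounded, some of the initial customers stay for a time that diverges with $n$. Instead we use the observation, familiar from perturbation analysis \cite{Glass}, that an infinitesimal delay travels along the busy period of a single server. We bound this busy period by comparison with an independent system of $n-1$ servers, and we show that the queue is rarely so close to the threshold that the remaining perturbation matters. Removal of one server was used in a different way in \cite{Hong} to bound stationary means. Our stationary estimates build on the representation of Reed \cite{Reed} and on the work decomposition law \cite{Miy,SGH}, and we measure dependence by resampling the past, in the spirit of \cite{Wu}.

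Section \ref{sec:model} introduces the model and some tools. Section \ref{sec:results} contains the results and their proofs. In Section \ref{sec:num} we evaluate the limiting formula and discuss what remains open.

\section{Model description and preliminaries}\label{sec:model}

We first fix the service-time distribution and collect some facts on renewal processes and sums of random variables. The queue is described in Subsection \ref{subs:queue}.

\subsection{Preliminaries}

\paragraph{Service times} Throughout, $S$ is a generic service time with distribution $G$, and we assume:
\begin{itemize}
\item[(A1)] $S>0$, $\E S=1$, all moments of $S$ are finite, and $G$ has a nonzero absolutely continuous component.
\end{itemize}
We write $m_2=\E S^2$ and $\bar G=1-G$. The distribution with density $\bar G$ is denoted by $G_e$, so that $\bar G_e(x)=\E(S-x)^+$.

\paragraph{Conventions} The positive constants $c,C$ may change from line to line. They depend only on $G$, on the constant $B$ in (A2) below, and on the parameters $k,r,\varepsilon,\eta$ where these occur. An estimate containing $r$ is meant to hold for {\it every} $r>0$, so that we may take roots without renaming $r$. For a random variable $\xi$ we write $\xi=\Os(x)$ if $\|\xi\|_k:=(\E|\xi|^k)^{1/k}\leq Cx$ for every $k\geq1$. Lebesgue measure is denoted by $|\cdot|$.

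\paragraph{Renewal processes} Let $U=\sum_{k\geq0}G^{*k}$. Under (A1), the difference between $U$ and Lebesgue measure on $[0,\infty)$ is a finite signed measure; see \cite{Stone} and \cite[Ch.~III]{Lind}. We denote its total variation by $\gamma$.

\begin{lemma}\label{lem:ren}
Let $\mathcal R=\{x+S_1+\dots+S_k:k\geq0\}$, with $S_1,S_2,\dots$ i.i.d.\ copies of $S$. The number of points of $\mathcal R$ in a given interval of length one is $\Os(1)$. For every bounded Borel set $H\subset[x,\infty)$ we have $\Pb(\mathcal R\cap H=\emptyset)\leq C|H|^{-r}$.
\end{lemma}

\begin{proof}
Once inside an interval of length one, the process has left it after two increments larger than $1/2$. Since $\bar G(1/2)>0$, the first claim follows.

The mean number of points in $H$ is at least $|H|-\gamma$. By the strong Markov property at the first of them, it is at most $(|H|+\gamma)\Pb(\mathcal R\cap H\neq\emptyset)$. Hence $H$ is missed with probability at most $2\gamma/|H|$.

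For integer $r$, cut $H$ into $r$ consecutive pieces of equal measure. The overshoot of $\mathcal R$ over any level in $[x,\infty)$ exceeds $y$ with probability at most $C\sum_{l\geq0}\bar G(y+l)\leq Cy^{-r}$. Outside an event of probability $C|H|^{-r}$, the overshoots over the left endpoints of all pieces are therefore at most $|H|/(2r)$. After such an overshoot at least half of the piece lies ahead, so its conditional probability of being missed is at most $4\gamma r/|H|$. Multiplying these $r$ bounds completes the proof.
\end{proof}

\paragraph{Two inequalities} For martingale differences $\xi_j$ with respect to $(\mathcal G_j)$ and $k\geq2$, Rosenthal's inequality \cite[Thm.~2.12]{HH} states that
\begin{equation}\label{eq:ros}
\E\Big|\sum_j\xi_j\Big|^k\leq C\E\Big(\sum_j\E[\xi_j^2\,|\,\mathcal G_{j-1}]\Big)^{k/2}+C\sum_j\E|\xi_j|^k .
\end{equation}
If instead the $\xi_j$ are centered and $m$-dependent, and their sum has variance $\varsigma^2>0$, then \cite[Thm.~2.6]{CS}
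\begin{equation}\label{eq:be}
\sup_x\Big|\Pb\Big(\sum_j\xi_j\leq\varsigma x\Big)-\Phi(x)\Big|\leq C(m+1)^2\varsigma^{-3}\sum_j\E|\xi_j|^3 .
\end{equation}
Here $\Phi$ is the standard normal distribution function and $C$ is an absolute constant.

\subsection{The many-server queue}\label{subs:queue}

Customers arrive at the epochs $\dots<a_0\leq0<a_1<\dots$ of a Poisson process of rate $\lambda$, and $A(t,u]$ is the number of arrivals in $(t,u]$. Their service times $S_j$ are i.i.d.\ with distribution $G$, independently of the arrivals. There are $n$ servers, the waiting room is unlimited, and service is in order of arrival. Equivalently, each customer joins the server with the least workload. We put
\[
\rho=\frac\lambda n,\qquad \delta=n-\lambda,\qquad \beta=\frac{\delta}{\sqrt n}=\sqrt n\,(1-\rho),\qquad \kappa=\frac1{1-\rho}=\frac{\sqrt n}{\beta},
\]
and we assume, for a fixed constant $B$,
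\begin{itemize}
\item[(A2)] $2\leq\delta\leq\min\{B\sqrt n,\,n/2\}$ and $0\leq\tau\leq B$.
\end{itemize}
We shall often use that $\beta\leq B$, $\sqrt n/B\leq\kappa\leq n$ and $\kappa\beta^2=\delta$.

Let $w(t)$ be the vector of the $n$ workloads in increasing order, so that $V(t)$ is its first coordinate. We consider the stationary version, obtained by starting empty in the remote past. It is a function of the input $(a_j,S_j)$ up to time $t$. Customer $j$ begins service at $b_j=a_j+V(a_j-)$ and departs at $d_j=b_j+S_j$. The function $t+V(t)$ is nondecreasing. With $N(t)$ the number of customers present, we write
\[
X=N-n,\qquad Q=X^+,\qquad I=X^-,\qquad f(t)=1_{\{V(t)\leq\tau\}} .
\]
Thus $Q$ counts the waiting customers and $I$ the idle servers.

For fixed $n$ and $\lambda$, all moments of $V(0)$ are finite \cite{KW2}. The same then holds for $Q(0)$, because $Q(0)\leq A(-y,0]$ unless $V(-y)>y$.

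By the Kiefer--Wolfowitz recursion \cite{KW1}, the ordered workloads and all departure epochs are nondecreasing Lipschitz functions of the initial workloads. They also do not decrease when a customer is inserted. In particular $1-f(t)$ is an increasing function of the marked Poisson input. By the Harris--FKG inequality \cite[Thm.~20.4]{LP}, any two square integrable increasing functions of the input have a nonnegative covariance.

For $y\geq0$ let
\[
J(t,y)=\#\{j:\ a_j\leq t,\ d_j>t+y\}.
\]
We always have $J(t,y)\geq N(t+y)-A(t,t+y]$. Equality holds if $J(t,y)\geq n$, since then no customer arriving after $t$ enters service by time $t+y$. Hence
\begin{equation}\label{eq:VJ}
V(t)>y\iff J(t,y)\geq n\iff X(t+y)\geq A(t,t+y],
\end{equation}
and on this event $J(t,y)-n=X(t+y)-A(t,t+y]$. Finally, the {\it profile} of a workload vector $u$ and the fluid profile are
\[
F_u(y)=\#\{i:u_i>y\},\qquad F_*(y)=\lambda\bar G_e(y).
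\]
Observe that $F_{w(t)}(y)=\min\{J(t,y),n\}$.

\section{Results}\label{sec:results}

\subsection{Fluctuations of the service level}

We first give the size of the fluctuations. Recall that no constant depends on $n$, $\lambda$, $\tau$ or $t$.

\begin{theorem}\label{th:var}
Assume {\rm(A1)} and {\rm(A2)}. Then $\sigma^2:=\lim_{t\to\infty}\Var\alpha(t)/t$ exists. If $\varepsilon\leq p\leq1-\varepsilon$ for some $\varepsilon>0$, then, for all $t>0$,
\[
\frac{c}{\beta^2}\leq\sigma^2\leq\frac{C}{\beta^2}
\qquad\text{and}\qquad
\frac{c}{1+\beta^2t}\leq\Var\frac{\alpha(t)}{t}\leq\frac{C}{1+\beta^2t}.
\]
The upper bounds hold without the condition on $p$.
\end{theorem}

Along any sequence of such systems, the realized service level thus concentrates at its mean if and only if $\beta^2t=n(1-\rho)^2t\to\infty$. The same condition makes it asymptotically normal.

\begin{theorem}\label{th:clt}
Assume {\rm(A1)}, {\rm(A2)} and $\varepsilon\leq p\leq1-\varepsilon$. For every $\eta\in(0,1/2)$ and all $t>0$,
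\[
\sup_x\left|\Pb\left(\frac{\alpha(t)-pt}{\sigma\sqrt t}\leq x\right)-\Phi(x)\right|\leq C\,(\beta^2t)^{-1/2+\eta}.
\]
\end{theorem}

For small $\beta$ the constant in the variance is explicit. Define, for $p\in[0,1]$ and with $v(1)=0$,
\[
v(p)=2(1-p)\big(p+(1-p)\log(1-p)\big).
\]

\begin{theorem}\label{th:const}
Assume {\rm(A1)}. As $\beta\to0$, uniformly over all $n,\lambda,\tau$ satisfying {\rm(A2)},
\[
\beta^2\sigma^2=m_2\,v(p)+o(1)\qquad\text{and}\qquad p=1-e^{-2\delta\tau/m_2}+o(1).
\]
\end{theorem}

These are the values that a Brownian approximation suggests, cf.\ \cite{Atar,Whitt89}. A limit theorem on bounded time intervals does not yield the first one, because $\sigma^2$ is an integral of covariances over the whole time axis. Below, $\zeta$ denotes a stationary reflected Brownian motion on $[0,\infty)$ with drift $-1$ and variance parameter $m_2$.

\begin{corollary}\label{cor}
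Assume {\rm(A1)}, fix $\tau>0$ and $\delta\geq2$, and let $n\to\infty$ with $\lambda=n-\delta$. Then $p\to p_*:=1-e^{-2\delta\tau/m_2}$ and $\sigma^2\sim m_2v(p_*)\,n/\delta^2$. Moreover, for periods $t=t_n>0$:
\begin{itemize}
\item[(i)] if $t/n\to0$, then $\alpha(t)/t$ converges in law to a Bernoulli variable with mean $p_*$;
\item[(ii)] if $\delta^2t/n\to s\in(0,\infty)$, then $\alpha(t)/t$ converges in law to $s^{-1}\int_0^s1_{\{\zeta(u)\leq\delta\tau\}}\dd u$;
\item[(iii)] if $t/n\to\infty$, then $\delta\sqrt{t/n}\,(\alpha(t)/t-p)$ converges in law to a centered normal variable with variance $m_2v(p_*)$.
\end{itemize}
\end{corollary}

\begin{remark}
Contracts usually refer to the number $\alpha_{\rm c}(t)$ of customers arriving in $(0,t]$ who wait at most $\tau$. We have
\[
\frac{\alpha_{\rm c}(t)-pA(0,t]}{\lambda}-(\alpha(t)-pt)=\frac1\lambda\int_0^t(f(u-)-p)\,(A(\dd u)-\lambda\,\dd u).
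\]
This martingale has variance $p(1-p)t/\lambda$, which is at most $C\sigma^2t/n$ in the setting of Theorem \ref{th:clt}. When $n\to\infty$ and $\beta^2t\to\infty$, the fraction $\alpha_{\rm c}(t)/A(0,t]$ therefore has the same normal limit as $\alpha(t)/t$.
\end{remark}

All three theorems rest on the following estimate. Let $f'(t)$ be computed like $f(t)$, after the input up to time $0$ has been replaced by an independent copy. Put $\psi(t)=\Pb(f(t)\neq f'(t))$.

\begin{proposition}\label{prop}
Under {\rm(A1)} and {\rm(A2)}, $\psi(t)\leq C(1+\beta^2t)^{-r}$ for all $t\geq0$.
\end{proposition}

We derive stationary estimates in Subsection \ref{subs:stat}, prove the proposition in Subsection \ref{subs:tag}, and deduce the theorems in Subsection \ref{subs:proofs}. Assumptions (A1) and (A2) are in force throughout.

\subsection{Stationary estimates}\label{subs:stat}

Let $\mathcal G_j$ be generated by all arrival epochs and by $S_i$, $i\leq j$. Then $b_j$ is $\mathcal G_{j-1}$-measurable, while $S_j$ is independent of $\mathcal G_{j-1}$. The first lemma is a stationary version of the representation in \cite{Reed}.

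\begin{lemma}\label{lem:rep}
Let $\varphi(x,z)=1_{\{z>x+y\}}$ with $y\geq0$, or let $\varphi(x,z)=(z-x)^+$ and $y=0$. Define the measure $\nu$ on $(0,\infty)$ by $\nu(x,\infty)=\bar\varphi(x):=\E\varphi(x,S)$. Then
\[
\sum_{j:\,b_j\leq0}\varphi(-b_j,S_j)=\lambda\int_0^\infty\bar\varphi(x)\,\dd x+\int\big(Q(-x)-Q(0)\big)\,\nu(\dd x)+\Os\big(\sqrt n\,(1+y)^{-r}\big).
\]
\end{lemma}

\begin{proof}
The number of services that begin in an interval $(u,u+1]$ is $\Os(n)$. Indeed, the service times from the first index with $b_j>u$ onwards are i.i.d., and at most $2n$ services longer than $1/2$ can begin in the interval.

The variables $(\varphi(-b_j,S_j)-\bar\varphi(-b_j))1_{\{b_j\leq0\}}$ are martingale differences. Their conditional absolute moments of order $k$ are at most $C(1+|b_j|+y)^{-r}1_{\{b_j\leq0\}}$. Grouping the $b_j$ into unit intervals and applying (\ref{eq:ros}), we see that their sum is $\Os(\sqrt n(1+y)^{-r})$.

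Since $Q(-x)=\#\{j:-b_j<x\leq-a_j\}$, we have
\[
\sum_{b_j\leq0}\bar\varphi(-b_j)=\sum_{a_j\leq0}\bar\varphi(-a_j)+\int\big(Q(-x)-Q(0)\big)\,\nu(\dd x).
\]
The sum on the right has $k$-th cumulant $\lambda\int\bar\varphi^k\leq Cn(1+y)^{-r}$. It therefore equals $\lambda\int\bar\varphi+\Os(\sqrt n(1+y)^{-r})$.
\end{proof}

Let $Y(t)$ be the total work in the system at time $t$, minus $\lambda m_2/2$. Let $\Gamma$ have the Pollaczek--Khinchine distribution $(1-\rho)\sum_{k\geq0}\rho^kG_e^{*k}$. The bound on $Q$ in the next lemma is of the kind proved in \cite{LG}; here it comes as a by-product.

\begin{lemma}\label{lem:stat}
The following estimates hold.
\begin{itemize}
\item[(i)] $X(t)-X(0)=\Os(\sqrt n\,(1+|t|))$.
\item[(ii)] $Y(0)$ is distributed as $\Gamma+Y^\circ$, where $Y^\circ$ is independent of $\Gamma$ and has the law $\Pb(Y^\circ\in\cdot\,)=\E[I(0)1_{\{Y(0)\in\cdot\}}]/\delta$. Moreover $\E|Y^\circ|^k\leq C\kappa^k\beta^{k-1}$, and $\Pb(x\leq Y(0)\leq x+y)\leq C(1+y)/\kappa$ for all $x$ and all $y\geq0$.
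\item[(iii)] $Q(0)=\Os(\kappa)$, $X(0)-Y(0)=\Os(\sqrt n)$ and $V(0)=\Os(1/\delta)$.
\item[(iv)] For $y\geq0$, $F_{w(0)}(y)-F_*(y)=\Os(\kappa(1+y)^{-r})$ and $(F_*(y)-F_{w(0)}(y))^+=\Os(\sqrt n)$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the time argument when it is $0$.

$\circ$ We have $J(0,y)\geq\#\{j:a_j\leq0,\ a_j+S_j>y\}$, and this count is Poisson with mean $F_*(y)\leq n$. This gives the second claim in (iv). For $y=0$ it gives $I=\Os(\sqrt n)$, since $\delta\leq B\sqrt n$.

For $\varphi=1_{\{z>x\}}$ the sum in Lemma \ref{lem:rep} equals $n-I$. By stationarity,
\[
\xi(t):=Q(t)-\int Q(t-x)\,G(\dd x)=\Os(\sqrt n).
\]
For $h>0$ the signed measure $U_h=U-U(\cdot-h)$ has total variation at most $2\gamma+h$. Furthermore, $U_h-G*U_h$ is the unit mass at $0$ minus the unit mass at $h$. As $\E Q<\infty$, Fubini's theorem yields
\begin{equation}\label{eq:incr}
Q(0)-Q(-h)=\int\xi(-x)\,U_h(\dd x)=\Os(\sqrt n\,(1+h)).
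\end{equation}
This proves (i). Let $Z$ be the remaining work of the customers in service, minus $\lambda m_2/2$. Lemma \ref{lem:rep} with $\varphi=(z-x)^+$, for which $\nu=G_e$, together with (\ref{eq:incr}) shows that $Z=\Os(\sqrt n)$.

$\circ$ The process $Y$ decreases at rate $n-I$ and jumps by $S_j$ at $a_j$. Since $\E e^{{\rm i}\omega Y(t)}$ is constant in $t$, we obtain
\[
\Big(n-\lambda\int e^{{\rm i}\omega x}G_e(\dd x)\Big)\E e^{{\rm i}\omega Y}=\E\big[Ie^{{\rm i}\omega Y}\big].
\]
Letting $\omega\to0$ gives $\E I=\delta$, and the decomposition in (ii) follows. On $\{I>0\}$ nobody waits, so $Y=Z$. Thus
\[
\E|Y^\circ|^k=\E[I|Z|^k]/\delta\leq Cn^{(k+1)/2}/\delta=C\kappa^k\beta^{k-1}.
\]
The renewal measure of $G_e$ gives mass at most $C(1+y)$ to any interval of length $y$. The last bound in (ii) therefore holds for $\Gamma$, and by independence for $Y$. Since $\Gamma=\Os(\kappa)$, we also have $Y=\Os(\kappa)$.

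$\circ$ Let $\mathcal W=\{j:a_j\leq0<b_j\}$ be the set of waiting customers, so that $Y=Z+\sum_{j\in\mathcal W}S_j$. The event $\{j\in\mathcal W\}$ belongs to $\mathcal G_{j-1}$. For a fixed function $g$ of polynomial growth and $k\geq2$, (\ref{eq:ros}) gives
\begin{equation}\label{eq:wait}
\Big\|\sum_{j\in\mathcal W}g(S_j)-Q\E g(S)\Big\|_k\leq C\|Q\|_k^{1/2}.
\end{equation}
With $g(z)=z$ we find $\|Q\|_k\leq C\kappa+C\|Q\|_k^{1/2}$. As $\|Q\|_k$ is finite, $Q=\Os(\kappa)$. Because $\kappa\leq n$, (\ref{eq:wait}) then shows that $Y-Q$, and hence $Y-X$, is $\Os(\sqrt n)$. By (\ref{eq:VJ}),
\[
\Pb(V>y)\leq\Pb(Q\geq\lambda y/2)+\Pb(A(0,y]<\lambda y/2)\leq C(\delta y)^{-r}.
\]
This proves (iii).

$\circ$ By Lemma \ref{lem:rep} and (iii), the customers in service at time $0$ contribute $F_*(y)+\Os(\kappa(1+y)^{-r})$ to $J(0,y)$. The waiting customers satisfy $b_j\leq V$, so they contribute at most
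\[
(1+y)^{-r}(1+V)^r\sum_{j\in\mathcal W}(1+S_j)^r=\Os(\kappa(1+y)^{-r}),
\]
by (iii) and (\ref{eq:wait}). Truncating $J(0,y)$ at $n\geq F_*(y)$ does not increase its distance to $F_*(y)$. This proves (iv).
\end{proof}

Since $f$ is an indicator, a small perturbation may change its value. The second part of the next lemma shows that this is unlikely, down to perturbations of a single customer.

\begin{lemma}\label{lem:anti}
We have $\Pb\big(f(0)\neq1_{\{Y(0)\leq\lambda\tau\}}\big)\leq C\sqrt\beta$. For every integer $m\geq0$,
\begin{equation}\label{eq:anti}
\Pb\big(n\leq J(0,\tau)<n+m\big)\leq C(m/\kappa)^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Denote the probability in (\ref{eq:anti}) by $\pi_m$. In proving (\ref{eq:anti}) we may assume $1\leq m\leq\kappa$.

$\circ$ By Lemma \ref{lem:stat} and $\tau\leq B$,
\[
X(\tau)-A(0,\tau]=Y(0)-\lambda\tau+\Os(\sqrt n).
\]
The error term exceeds $\sqrt{n/\beta}=\kappa\sqrt\beta$ in absolute value with probability at most $C\sqrt\beta$. By (\ref{eq:VJ}) and the last bound in Lemma \ref{lem:stat}(ii), we obtain the first claim, and also
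\begin{equation}\label{eq:a1}
\pi_m\leq C\big(m/\kappa+\sqrt\beta\big).
\end{equation}

$\circ$ Call a customer {\it special} if $a_j\in(-\frac14,0]$ and $S_j>\frac12$. The special customers can be generated, independently of the remaining input, as the first $\Theta$ members of an i.i.d.\ list. Here $\Theta$ is Poisson with mean $\lambda\bar G(\frac12)/4\geq cn$.

The event $E=\{V(-\frac14)\geq\tau-\frac14\}$ does not depend on the special customers. On $E$ each of them begins service at time $\tau-\frac12$ or later, and is thus counted in $J(0,\tau)$. Inserting a customer does not advance any departure. Given the list and the remaining input, $J(0,\tau)$ is therefore strictly increasing in $\Theta$ on $E$. The contribution of $E$ to $\pi_m$ is at most $m\max_l\Pb(\Theta=l)\leq Cm/\sqrt n$.

If $E$ fails, then $\tau>\frac14$. If in addition $J(0,\tau)\geq n$, two applications of (\ref{eq:VJ}) give
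\[
X(\tau)-X(\tau-\tfrac12)>A(0,\tau]-A(-\tfrac14,\tau-\tfrac12].
\]
The left side is $\Os(\sqrt n)$ and the right side is $\lambda/4+\Os(\sqrt n)$, so this has probability at most $C/\sqrt n$. Altogether,
\begin{equation}\label{eq:a2}
\pi_m\leq Cm/\sqrt n=Cm/(\kappa\beta).
\end{equation}
Now use (\ref{eq:a1}) if $\beta\leq(m/\kappa)^{2/3}$, and (\ref{eq:a2}) otherwise.
\end{proof}

\subsection{The busy period of one server}\label{subs:tag}

We now start the queue at time $0$ from a deterministic workload vector $u$ and regard each $u_i$ as a single job. The servers keep their labels, and ties are broken by label. The {\it initial busy period} of server $i$ ends when its workload first runs down to zero.

Fix $T$ such that $s:=\beta^2T\geq1$, and note that $\delta T=\kappa s=\sqrt{nTs}$. We call $u$ {\it regular} if
\begin{equation}\label{eq:reg}
\int_0^T(F_u-F_*)^+\,\dd y\leq\frac{\delta T}{8}\qquad\text{and}\qquad\int_0^T\big((F_*-F_u)^+\big)^2\,\dd y\leq nTs^{1/4}.
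\end{equation}

\begin{lemma}\label{lem:tag}
Let $\Lambda\subset[T,\infty)$ be an interval of length one. Let $K_i$ be the number of jobs of the initial busy period of server $i$ that are completed in $\Lambda$. Then $\E K_i\leq C$. If $u$ is regular and $u_i\leq\sqrt s$, then $\E K_i\leq Cs^{-r}$.
\end{lemma}

\begin{proof}
$\circ$ Take two independent i.i.d.\ sequences $(\tilde S_j)$ and $(S'_k)$ with distribution $G$, independent of the arrivals. If customer $j$ joins server $i$ during its initial busy period, let the service time be the first unused $S'_k$. Otherwise let it be $\tilde S_j$. The choice depends only on the arrival epochs and on earlier service times, so the queue has the correct law.

Let $L$ be the end of the initial busy period, and let $\mathcal R=\{u_i+S_1'+\dots+S_k':k\geq0\}$. The completion epochs of this busy period are the points of $\mathcal R\cap[0,L]$. Hence $K_i\leq1_{\{L\geq T\}}\#(\mathcal R\cap\Lambda)$, and Lemma \ref{lem:ren} gives $\E K_i\leq C$. By the Cauchy--Schwarz inequality, it remains to prove that $\Pb(L\geq T)\leq Cs^{-r}$ under the additional conditions. We may assume that $s$ is large.

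$\circ$ Consider an auxiliary queue with $n-1$ servers and initial workloads $(u_l)_{l\neq i}$, which receives {\it all} customers $(a_j,\tilde S_j)$, $j\geq1$. Let $\tilde I(y)$ be its number of idle servers, and let $H$ be the interior of $\{y\in[0,T]:\tilde I(y)>0\}$. The latter set is a finite union of intervals. By construction, $H$ is independent of $\mathcal R$.

Before time $L$, the servers other than $i$ in the original queue form an $(n-1)$-server queue that receives a subset of these customers. By monotonicity, if they are all busy then so are all auxiliary servers. At a point of $\mathcal R\cap(0,L)$, server $i$ starts serving a customer who has waited. All servers were thus busy just before that point, so the point is not in $H$. Therefore
\begin{equation}\label{eq:avoid}
\{L\geq T\}\subset\{\mathcal R\cap H=\emptyset\}.
\end{equation}

$\circ$ We show that $H$ is large. The count $M(y)=\#\{j:0<a_j\leq y<a_j+\tilde S_j\}$ is Poisson with mean $\lambda-F_*(y)$. Write $M^\circ=M-\E M$. Customer $j$ receives at most $\min\{\tilde S_j,T-a_j\}$ units of service by time $T$, so the auxiliary queue performs at most $\int_0^T(F_u+M)\,\dd y$ units of work in $[0,T]$. By (\ref{eq:reg}) and $\delta\geq2$,
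\[
\int_0^T\tilde I\,\dd y\geq(\delta-1)T-\frac{\delta T}8-\int_0^TM^\circ\,\dd y\geq\frac{3\delta T}{8}-\int_0^TM^\circ\,\dd y .
\]
The last integral is centered, and its $k$-th cumulant is at most $\lambda T\E S^k$. It is thus $\Os(\sqrt{nT})=\Os(\delta T/\sqrt s)$. Consequently $\int_0^T\tilde I\,\dd y\geq\delta T/4$ outside an event of probability $Cs^{-r}$.

At time $y$ the auxiliary queue holds at least $F_u(y)-1+M(y)$ jobs, so that
\[
\tilde I\leq\delta+(F_*-F_u)^++|M^\circ|.
\]
Here $\delta\leq B\sqrt n$ and $\int_0^T(M^\circ)^2\dd y=\Os(nT)$. By (\ref{eq:reg}), $\int_0^T\tilde I^2\,\dd y\leq CnTs^{1/4}$ outside an event of probability $Cs^{-r}$. When both bounds hold, the Cauchy--Schwarz inequality gives
\[
|H|\geq\frac{(\delta T/4)^2}{CnTs^{1/4}}=cs^{3/4}.
\]
As $u_i\leq\sqrt s$ and $s$ is large, $H\cap[u_i,\infty)$ then has measure at least $cs^{3/4}/2$. We condition on $H$ and apply Lemma \ref{lem:ren} to (\ref{eq:avoid}).
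\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $w,w'$ be the ordered workload vectors of the two queues at time $0$. They are independent, and independent of the common input after time $0$. Let $T$ and $s$ be as above, and take $\Lambda=[T+\tau,T+\tau+1]$.

$\circ$ We interpolate between the coordinatewise minimum and maximum of $w$ and $w'$. For $\theta\in[0,1]$ put
\[
u_i^\theta=\min\{w_i,w_i'\}+\theta\Delta_i,\qquad\Delta_i=|w_i-w_i'|.
\]
The profile of $u^\theta$ lies between $\min\{F_w,F_{w'}\}$ and $\max\{F_w,F_{w'}\}$. By Lemma \ref{lem:stat}(iv), the two integrals in (\ref{eq:reg}) are therefore bounded, for all $\theta$ at once, by variables that are $\Os(\kappa)$ and $\Os(nT)$, respectively. Hence all $u^\theta$ are regular outside an event of probability $Cs^{-r}$. The same lemma gives, for $y\geq0$,
\begin{equation}\label{eq:init}
\int_0^1\sum_i\Delta_i1_{\{u_i^\theta>y\}}\,\dd\theta=\int_y^\infty|F_w-F_{w'}|\,\dd x=\Os\big(\kappa(1+y)^{-r}\big).
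\end{equation}
In particular $\sum_i\Delta_i=\Os(\kappa)$.

$\circ$ Consider the queue started from $u^\theta$. Let $d_j^\theta$ denote the departure epochs of the $n$ initial jobs and of the customers arriving in $(0,T+1]$. Each $d_j^\theta$ is continuous and nondecreasing in $\theta$. If job $j$ belongs to the initial busy period of server $i$, then $d_j^\theta$ is $u_i^\theta$ plus a sum of service times. Otherwise it is an arrival epoch plus a sum of service times. Only finitely many affine functions of $\theta$ arise in this way. For all but finitely many $\theta$, the derivative of $d_j^\theta$ is thus $\Delta_i$ in the first case and $0$ in the second.

For $t\in[T,T+1]$, let $\hat J(t)$ and $\hat J'(t)$ be defined like $J(t,\tau)$ for the queues started from $w$ and $w'$, with each initial workload counted as one job. Both lie between the corresponding counts for $u^0$ and $u^1$. Hence
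\[
\int_T^{T+1}|\hat J(t)-\hat J'(t)|\,\dd t\leq\sum_j\big|[d_j^0,d_j^1)\cap\Lambda\big|=\int_0^1\sum_j\frac{\dd d_j^\theta}{\dd\theta}1_{\{d_j^\theta\in\Lambda\}}\,\dd\theta\leq\int_0^1\sum_i\Delta_iK_i^\theta\,\dd\theta,
\]
where $K_i^\theta$ is the variable of Lemma \ref{lem:tag} for the vector $u^\theta$.

We condition on $w,w'$ and apply that lemma. The terms with $u^\theta$ regular and $u_i^\theta\leq\sqrt s$ contribute at most $Cs^{-r}\E\sum_i\Delta_i$ to the mean. For the other terms we use $\E[K_i^\theta\,|\,w,w']\leq C$. Those with $u_i^\theta>\sqrt s$ are then controlled by (\ref{eq:init}), and those with $u^\theta$ not regular by the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{eq:L1}
\int_T^{T+1}e(t)\,\dd t\leq Cs^{-r},\qquad\text{where }\ e(t):=\kappa^{-1}\E|\hat J(t)-\hat J'(t)|.
\end{equation}

$\circ$ As in (\ref{eq:VJ}), $f(t)=0$ if and only if $\hat J(t)\geq n$. If $V(0)\leq T$, all customers present at time $0$ have entered service by time $T$, and then $\hat J(t)=J(t,\tau)$. By symmetry and Lemma \ref{lem:anti}, for every integer $m\geq0$,
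\[
\tfrac12\psi(t)=\Pb\big(\hat J(t)\geq n>\hat J'(t)\big)\leq\Pb(V(0)>T)+C\Big(\frac m\kappa\Big)^{1/3}+\frac{\kappa\,e(t)}{m+1}.
\]
The first term is at most $C(\delta T)^{-r}\leq Cs^{-r}$. With $m=\lfloor\kappa\,e(t)^{3/4}\rfloor$, the other two are at most $Ce(t)^{1/4}$. By Jensen's inequality and (\ref{eq:L1}), $\int_T^{T+1}\psi(t)\,\dd t\leq Cs^{-r}$.

Finally, $f(t)$ and $f'(t)$ are conditionally i.i.d.\ given the input after time $0$. By stationarity,
\begin{equation}\label{eq:psi}
\psi(t)=2\E\Var\big(f(0)\,\big|\,\text{input on }(-t,0]\big),
\end{equation}
which is nonincreasing in $t$. Thus $\psi(T+1)\leq C(\beta^2T)^{-r}$ whenever $\beta^2T\geq1$. Since $\beta\leq B$ and $\psi\leq1$, the proposition follows.
\end{proof}

\subsection{Proofs of the theorems}\label{subs:proofs}

Let $R(t)=\Cov(f(0),f(t))$. It is nonnegative by the Harris--FKG inequality. Since $f'(t)$ is independent of $f(0)$, we have $R(t)=\E[f(0)(f(t)-f'(t))]$. Therefore
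\begin{equation}\label{eq:R}
0\leq R(t)\leq\psi(t)\leq C(1+\beta^2t)^{-r}.
\end{equation}
From $\Var\alpha(t)=2\int_0^t(t-u)R(u)\,\dd u$ we conclude that
\begin{equation}\label{eq:sig}
\sigma^2=2\int_0^\infty R(u)\,\dd u\leq\frac C{\beta^2},\qquad 0\leq\sigma^2t-\Var\alpha(t)\leq2\int_0^\infty uR(u)\,\dd u\leq\frac{C}{\beta^4}.
\end{equation}
As $0\leq\alpha(t)/t\leq1$, this already proves the upper bounds in Theorem \ref{th:var}. The lower bounds use Theorem \ref{th:const}, which we prove first.

\begin{proof}[Proof of Theorem \ref{th:const}]
It suffices to consider a sequence of systems along which $\beta\to0$ and $\delta\tau\to x_*\in[0,\infty]$. Then $\rho\to1$, so that also $\lambda\tau/\kappa=\rho\delta\tau\to x_*$.

$\circ$ Put $\hat Y(s)=Y(s/\beta^2)/\kappa$. We can write $\hat Y=\chi+\ell$, where
\[
\chi(s)=\hat Y(0)+\frac1\kappa\Big(\sum_{0<a_j\leq s/\beta^2}S_j-\frac{\lambda s}{\beta^2}\Big)-s,\qquad \ell(s)=\frac1\kappa\int_0^{s/\beta^2}I(u)\,\dd u .
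\]
The middle term of $\chi$ is a centered L\'evy process, independent of $\hat Y(0)$. Its $k$-th cumulant at time one is $\rho\kappa^{2-k}\E S^k$ for $k\geq2$. By Lemma \ref{lem:stat}(ii), $Y^\circ/\kappa\to0$ in probability, and the geometric sum $\Gamma/\kappa$ converges to the exponential law with mean $m_2/2$. Hence $\chi$ converges weakly to a Brownian motion with drift $-1$ and variance parameter $m_2$, started from this law. This initial law is the stationary law of $\zeta$.

Fix $s_0,h>0$. Over a unit interval $[l,l+1]$, the increment $Y(t)-Y(l)$ is at least the centered input of work minus $\delta$. Also $Y(l)=Q(l)+\Os(\sqrt n)$ with $Q(l)\geq0$. By Doob's inequality, the supremum of $Y^-$ over the interval is $\Os(\sqrt n)=\Os(\kappa\beta)$. A union bound with fourth moments shows that $\inf_{s\leq s_0}\hat Y(s)\geq-h$ with probability tending to one. Furthermore,
\[
\E\int_0^{s_0}1_{\{\hat Y>h\}}\,\dd\ell=s_0\Pb(Y^\circ>h\kappa)\to0 .
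\]
Let $\bar\ell(s)=\sup_{u\leq s}\chi(u)^-$. If $\hat Y\geq-h$ on $[0,s_0]$, then $\ell\geq\bar\ell-h$ on that interval. At any time $u\leq s$ with $\hat Y(u)\leq h$ we have $\ell(u)\leq\bar\ell(s)+h$. As $\ell$ is continuous, it follows that $\ell(s)\leq\bar\ell(s)+h+\int_0^s1_{\{\hat Y>h\}}\dd\ell$. Thus $\ell-\bar\ell\to0$ in probability, uniformly on compact intervals. By continuity of the reflection map,
\begin{equation}\label{eq:rbm}
\hat Y\ \text{ converges weakly to }\ \zeta .
\end{equation}

$\circ$ By (\ref{eq:rbm}) and the first claim of Lemma \ref{lem:anti}, $p\to p_*=1-e^{-2x_*/m_2}$ and
\[
R(s/\beta^2)\to R_*(s):=\Cov\big(1_{\{\zeta(0)\leq x_*\}},1_{\{\zeta(s)\leq x_*\}}\big).
\]
The bound (\ref{eq:R}) allows dominated convergence, so $\beta^2\sigma^2\to2\int_0^\infty R_*(s)\,\dd s$. If $p_*\in\{0,1\}$, this limit is $0=m_2v(p_*)$.

Otherwise we use the standard computation for diffusions \cite{Whitt92}. With $E(z)=1-e^{-2z/m_2}$, let $g$ have the bounded Lipschitz derivative
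\[
g'(z)=-\frac{\min\{E(z),p_*\}-p_*E(z)}{1-E(z)}.
\]
Then $g'(0)=0$, and $\frac12m_2g''-g'=p_*-1_{[0,x_*]}$ except at $x_*$. By It\^o's formula, $\int_0^s(1_{\{\zeta(u)\leq x_*\}}-p_*)\dd u$ equals $g(\zeta(0))-g(\zeta(s))$ plus a martingale with variance $s\,m_2\E g'(\zeta(0))^2$. Since $E(\zeta(0))$ is uniform on $[0,1]$,
\[
2\int_0^\infty R_*(s)\,\dd s=m_2\int_0^1\Big(\frac{\min\{u,p_*\}-p_*u}{1-u}\Big)^2\dd u=m_2\,v(p_*).
\]
The function $v$ is continuous, so the theorem follows. The integral also shows that $v>0$ on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}]
Only the lower bounds remain. By Theorem \ref{th:const} there is a $\beta_1>0$, depending only on $G$, $B$ and $\varepsilon$, such that $\sigma^2\geq c/\beta^2$ for $\beta\leq\beta_1$. For $\beta>\beta_1$ it suffices to prove that $\sigma^2\geq c$.

$\circ$ The count $\Pi(u)=\#\{j:a_j\leq u,\ a_j+S_j>u+\tau\}$ is Poisson with mean $F_*(\tau)\geq\lambda-\lambda\tau$. Since $\Pi(u)\leq J(u,\tau)$, we have $f(u)=0$ on $\{\Pi(u)\geq n\}$. As $\min\{\Pi(u),n\}$ is an increasing function of the input,
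\[
\Cov\big(1-f(u),\Pi(u)\big)\geq\Cov\big(1-f(u),(\Pi(u)-n)^+\big)=p\E(\Pi(0)-n)^+ .
\]
For $0\leq u\leq t$, let $\Pi_1(u)$ count only those customers in $\Pi(u)$ who arrive after time $0$. Then $A(0,t]-\Pi_1(u)$ is increasing in the input, and $\Var(\Pi(u)-\Pi_1(u))=F_*(u+\tau)\to0$ as $u\to\infty$. Integrating over $u$ gives
\[
\liminf_{t\to\infty}\frac1t\Cov\big(t-\alpha(t),A(0,t]\big)\geq p\E(\Pi(0)-n)^+ .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:low}
\sigma\sqrt\lambda\geq p\E(\Pi(0)-n)^+ .
\end{equation}
From $\Pb(V(0)>\tau)\geq\varepsilon$ and $\E V(0)\leq C/\delta$ we get $\lambda\tau\leq C\kappa\leq C\sqrt n/\beta_1$. The mean of $\Pi(0)$ is thus at least $n-C\sqrt n$. By the central limit theorem for Poisson variables, $\E(\Pi(0)-n)^+\geq c\sqrt n$ for all $n$ above a constant $n_0$. For these $n$, (\ref{eq:low}) gives $\sigma^2\geq c$.

$\circ$ If $f(0)=1$ and nobody arrives in $(0,t]$, then $f(t)=1$. Hence $R(t)\geq p(1-p-\lambda t)^+$, so that $\sigma^2\geq p(1-p)^2/\lambda$. This gives $\sigma^2\geq c$ for $n\leq n_0$ as well.

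$\circ$ By (\ref{eq:sig}) there is now a $t_0=C/\beta^2$ such that $\Var(\alpha(t)/t)\geq c/(\beta^2t)$ for $t\geq t_0$. For $t<t_0$, choose an integer $l$ with $lt\in[t_0,2t_0]$. By stationarity and Minkowski's inequality, $\Var(\alpha(t)/t)\geq\Var(\alpha(lt)/(lt))\geq c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
We may assume that $s=\beta^2t$ is large. Divide $[0,t]$ into $\lceil s\rceil$ blocks of equal length $h\in[\frac12\beta^{-2},\beta^{-2}]$, and put $m=\lceil s^{\eta/2}\rceil$. Define
\[
\tilde f(u)=\E\big[f(u)\,\big|\,\text{input on }(u-mh,u]\big],\qquad\tilde\alpha=\int_0^t\tilde f(u)\,\dd u .
\]
By (\ref{eq:psi}) and Proposition \ref{prop}, $\|\alpha(t)-\tilde\alpha\|_2\leq t\sqrt{\psi(mh)}\leq Ctm^{-r}$. By Theorem \ref{th:var}, $\sigma\sqrt t\geq c\sqrt s/\beta^2=ct/\sqrt s$. Taking $r$ large, we obtain
\begin{equation}\label{eq:approx}
\|\alpha(t)-\tilde\alpha\|_2\leq Cs^{-2}\sigma\sqrt t .
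\end{equation}
Together with (\ref{eq:sig}) this gives $\Var\tilde\alpha=\sigma^2t\,(1+O(1/s))$.

The integrals of $\tilde f-p$ over the blocks are centered, $m$-dependent and bounded by $\beta^{-2}$. By (\ref{eq:be}), the distribution function of the standardized $\tilde\alpha$ differs from $\Phi$ by at most
\[
\frac{Cm^2s\,\beta^{-6}}{(\sqrt s/\beta^2)^3}\leq Cs^{-1/2+\eta}.
\]
Normalizing by $\sigma\sqrt t$ instead adds an error $O(1/s)$. Replacing $\tilde\alpha$ by $\alpha(t)$ also adds $O(1/s)$, by (\ref{eq:approx}) and Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\beta^2=\delta^2/n\to0$, and (A2) holds for large $n$. The statements about $p$ and $\sigma^2$ follow from Theorem \ref{th:const}, and (iii) then follows from Theorem \ref{th:clt}.

By Lemma \ref{lem:anti}, $\alpha(t)/t$ differs in $L^1$ by at most $C\sqrt\beta$ from the fraction of $[0,\beta^2t]$ during which $\hat Y\leq\rho\delta\tau$. The limit $\zeta$ in (\ref{eq:rbm}) has continuous paths and atomless marginals, so (ii) follows from the continuous mapping theorem. If $\beta^2t\to0$, the same properties show that this fraction equals $1_{\{\hat Y(0)\leq\rho\delta\tau\}}$ with probability tending to one. This is (i).
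\end{proof}

\section{Numerical computation}\label{sec:num}

Theorems \ref{th:clt} and \ref{th:const} give the probability of meeting an agreed service level $y$ without any transform inversion. Under (A1) and (A2), with $p$ bounded away from $0$ and $1$,
\begin{equation}\label{eq:rule}
\Pb\Big(\frac{\alpha(t)}t\geq y\Big)=\Phi\bigg((p-y)\sqrt{\frac{n(1-\rho)^2\,t}{m_2\,v(p)}}\bigg)+o(1),
\end{equation}
uniformly in $y$, as $n(1-\rho)^2\to0$ and $n(1-\rho)^2t\to\infty$. Time is measured in mean service times. Once $p$ is given, the service-time distribution enters only through $m_2$.

As an illustration, take $p=0.8$, so that $v(p)\approx0.191$, and $m_2=2$. With calls of five minutes on average, one day corresponds to $t=288$. The standard deviation of the daily service level according to (\ref{eq:rule}) is then about $0.036/\beta$. For $\beta=1/2$ (say, $400$ servers at load $0.975$) this is $7$ percentage points, and reducing it to $2$ points requires a period of about $13$ days. For $\beta=1/4$ (say, $1600$ servers with the same spare capacity) the figures are $15$ points and $53$ days. These numbers are evaluations of the limiting formula; we have not bounded its error at a given value of $\beta$.

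Several cases are not covered. When $\beta$ stays away from zero we obtain the order of $\sigma^2$ and the normal approximation, but no formula for the constant. The condition $\delta\geq2$ makes the auxiliary queue of Lemma \ref{lem:tag} stable, and (A1) excludes deterministic and Pareto service times. We have not tried to minimize the number of moments. Finally, the proof relies on monotonicity in the input and on conservation of work, so many-server queues with abandonment or with a finite waiting room need additional ideas.

\begin{thebibliography}{99}\small
\bibitem{AR} R. Aghajani and K. Ramanan. The limit of stationary distributions of many-server queues in the Halfin--Whitt regime. {\it Math. Oper. Res.} 45 (2020); arXiv:1610.01118.
\bibitem{Atar} R. Atar. A diffusion regime with nondegenerate slowdown. {\it Oper. Res.} 60 (2012).
\bibitem{Baron} O. Baron and J. Milner. Staffing to maximize profit for call centers with alternate service-level agreements. {\it Oper. Res.} 57 (2009).
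\bibitem{Brown} L. Brown, N. Gans, A. Mandelbaum, A. Sakov, H. Shen, S. Zeltyn and L. Zhao. Statistical analysis of a telephone call center: a queueing-science perspective. {\it J. Amer. Statist. Assoc.} 100 (2005).
\bibitem{CS} L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. {\it Ann. Probab.} 32 (2004).
\bibitem{GG1} D. Gamarnik and D. A. Goldberg. Steady-state GI/GI/$n$ queue in the Halfin--Whitt regime. {\it Ann. Appl. Probab.} 23 (2013).
\bibitem{GG2} D. Gamarnik and D. A. Goldberg. On the rate of convergence to stationarity of the M/M/$N$ queue in the Halfin--Whitt regime. {\it Ann. Appl. Probab.} 23 (2013).
\bibitem{Glass} P. Glasserman. {\it Gradient Estimation via Perturbation Analysis}. Kluwer, 1991.
\bibitem{HW} S. Halfin and W. Whitt. Heavy-traffic limits for queues with many exponential servers. {\it Oper. Res.} 29 (1981).
\bibitem{HH} P. Hall and C. C. Heyde. {\it Martingale Limit Theory and Its Application}. Academic Press, 1980.
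\bibitem{Hong} Y. Hong. An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015.
\bibitem{KW1} J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. {\it Trans. Amer. Math. Soc.} 78 (1955).
\bibitem{KW2} J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. {\it Ann. Math. Statist.} 27 (1956).
\bibitem{LP} G. Last and M. Penrose. {\it Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LG} Y. Li and D. A. Goldberg. Simple and explicit bounds for multiserver queues with $1/(1-\rho)$ scaling. {\it Math. Oper. Res.} (2025).
\bibitem{Lind} T. Lindvall. {\it Lectures on the Coupling Method}. Wiley, 1992.
\bibitem{Miy} M. Miyazawa. Decomposition formulas for single server queues with vacations: a unified approach by the rate conservation law. {\it Stochastic Models} 10 (1994).
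\bibitem{NVM} H. H. Nguyen, S. M. Varma and S. T. Maguluri. Finite-time behavior of the Erlang-C model: mixing time, mean queue length and tail bounds. arXiv:2504.02207.
\bibitem{Reed} J. Reed. The G/GI/$N$ queue in the Halfin--Whitt regime. {\it Ann. Appl. Probab.} 19 (2009).
\bibitem{Roubos} A. Roubos, G. Koole and R. Stolletz. Service-level variability of inbound call centers. {\it Manuf. Serv. Oper. Manag.} 14 (2012).
\bibitem{SGH} Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/$k$ under extremely general conditions. {\it Proc. ACM Meas. Anal. Comput. Syst.} 4 (2020).
\bibitem{SBM} N. J. Starreveld, R. Bekker and M. Mandjes. Occupation times for the finite buffer fluid queue with phase-type ON-times. arXiv:1703.05500.
\bibitem{SBM2} N. J. Starreveld, R. Bekker and M. Mandjes. Occupation times of alternating renewal processes with L\'evy applications. arXiv:1602.05131.
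\bibitem{Steckley} S. G. Steckley, S. G. Henderson and V. Mehrotra. Performance measures for service systems with a random arrival rate. {\it Proc. Winter Simulation Conference}, 2005.
\bibitem{Stone} C. Stone. On absolutely continuous components and renewal theory. {\it Ann. Math. Statist.} 37 (1966).
\bibitem{Whitt89} W. Whitt. Planning queueing simulations. {\it Management Sci.} 35 (1989).
\bibitem{Whitt92} W. Whitt. Asymptotic formulas for Markov processes with applications to simulation. {\it Oper. Res.} 40 (1992).
\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. {\it Proc. Natl. Acad. Sci. USA} 102 (2005).
\end{thebibliography}

\end{document}
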